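# Estimation and inference beyond the critical dimension in analytic models

Claude

*Autonomous unpublished manuscript*

**Abstract.** General finite-sample likelihood theory requires the dimension $p$ to be small relative to the effective sample size $N$. Inference on a sub-vector requires $p^2\ll N$ or $p^3\ll N$. We show that for a class of analytic models, a corrected likelihood estimator allows $p$ to be exponential in $N$. The models have a linear stochastic component and extend holomorphically, with a well-conditioned Hessian, to a sup-norm neighborhood of the truth. The data must split into at least $\log_2(pN^2)$ i.i.d. blocks with independent light-tailed errors, and a set isolating the root of the likelihood equation must be known. The estimator averages the roots of likelihood equations in which the blocks receive complex weights. It satisfies Fisher and Wilks expansions with relative error of order $N^{-1/2}$ for targets of every dimension. For Bradley–Terry comparisons with bounded log-odds on any connected graph, $C\log p$ comparisons per edge suffice. For regression through a spectrally well-conditioned analytic network with $P$ neurons, noise variance $c/\log(p+P)$ suffices, given global nondegeneracy or a sup-norm warm start. In this class no estimator can improve the logarithmic order.

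*AMS Subject Classification:* Primary 62F10, 62E17. Secondary 62J02, 62F40.

## 1 Introduction

Nonlinear regression, network data and latent variable models often have very many parameters and only moderate information about each. A basic question is how large the dimension can be before likelihood inference breaks down.

Spokoiny (2023) studies this question for *stochastically linear smooth* (SLS) models, in which the noise enters the log-likelihood linearly. That paper brings nonlinear regression and neural networks into the SLS class by *calming*, which treats responses and hidden activations as extra parameters. If the standardized third derivative is of order $N^{-1/2}$, it obtains concentration for $p\ll N$, a Fisher expansion of a sub-vector for $p^2\ll N$, and a Wilks expansion for $p^3\ll N$. Here $p$ is an effective dimension. Related thresholds appear in Portnoy (1988) and Andresen and Spokoiny (2014).

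Higher-order bias correction moves the threshold for inference up to $p\le N^{\alpha}$ for any $\alpha<1$. Under smoothness in operator norm it cannot pass $p\asymp N$; see Koltchinskii and Zhilova (2021) and Koltchinskii (2022). Indeed, the standardized noise has length $\sqrt p$, while the likelihood is nearly quadratic only within radius $\sqrt N$.

The results we know for $p\gg N$ use special structure. Panel models have independent strata (Hahn and Newey, 2004; Dhaene and Jochmans, 2015). Additive functionals can be debiased one coordinate at a time (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). Leave-one-out arguments exploit a random or well-connected design (Zhong and Boumal, 2018; Gao, Shen and Zhang, 2023). Sup-norm perturbation arguments need entrywise control of the inverse information matrix (Simons and Yao, 1999).

This paper treats coupled models without such structure. Expand the estimator in powers of the noise. The mean of each term is a trace of its coefficient tensor and grows with $p$. Once all traces are removed, the term is governed by a Frobenius norm, which does not grow with $p$ in the models considered here. We remove the traces by reweighting the data with complex numbers whose power sums vanish. The same cancellation shows that the reweighted likelihood equation has a root, even when the noise lies far outside the ball of radius $\sqrt N$.

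Several ingredients are known. Adding imaginary Gaussian noise to debias an explicit entire function or score is due to Stefanski (1989) and Novick and Stefanski (2002). Our weights come from the zeros of the truncated exponential series, studied by Szegő (1924). Numbers with these power sums are used in approximation theory (Danchenko, 2008). Our moment bound follows the hypercontraction method (Kwapień and Woyczyński, 1992), and the series bound is Cauchy's method of majorants.

### This paper's contributions

**Expansions in exponential dimension.** Under the conditions of Section 2.1, the Fisher and Wilks remainders for a $q$-dimensional target are of order $\sqrt{q/N}$. With independent error coordinates, the dimension is restricted only by $N\ge C\log(pPN)$, where $P$ counts the nonlinear components of the model. For i.i.d. bounded score vectors with dependent coordinates, the cube of this logarithm suffices.

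**An explicit estimator.** The *complex jackknife* needs about $\log_2(pN^2)$ refits. Its weights depend on neither the model nor the error distribution. The method does require i.i.d. blocks. These are available from replicates, from i.i.d. sampling, or by randomization for Gaussian noise of known variance.

**Arbitrary designs and deep networks.** Corollary 2.6 gives efficient normal inference on every contrast in logistic regression with bounded log-odds, on any full-rank design with logarithmically many replicates. Theorem 3.1 treats analytic networks with small noise, under spectral conditions that do not involve the width.

**Sharpness.** Theorem 3.2 gives a network model in which the ordinary maximum likelihood estimator (MLE) fails at $p\asymp N$ and every estimator fails for $N\le c\log p$. It also shows that analyticity cannot be replaced by bounds on real derivatives.

### Organization of the paper

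Section 2 presents the general results for SLS models. Section 3 treats nonlinear regression and the lower bounds. The appendix contains the tools and the remaining proofs.

## 2 Properties of the complex jackknife for SLS models

For complex vectors, $\langle u,v\rangle=\sum u_iv_i$ is bilinear and $\|u\|$ is the Hermitian norm. For matrices and tensors, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm Fr}$ is the Frobenius norm.

Let $L(\upsilon)=L_1(\upsilon)+\dots+L_K(\upsilon)$, $\upsilon\in\mathbb R^p$, be a sum of i.i.d. random functions, and put $f=\mathbb EL$. The target $\upsilon^*$ satisfies $\nabla f(\upsilon^*)=0$, and $F=-\nabla^2f(\upsilon^*)$ is invertible. We allow $F$ to be indefinite, so that $L$ can be a Lagrangian.

### 2.1 Basic conditions

Fix $N\ge1$, $\Lambda\ge1$ and a positive definite matrix $D$. If $F>0$, the usual choice is $D=F^{1/2}$. Constants $C,c>0$ depend only on $\Lambda$ unless stated otherwise.

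**$(\zeta)$** Each $L_b-\mathbb EL_b$ is affine in $\upsilon$. Its gradient is $\nabla\zeta_b$, and $\nabla\zeta=\sum_b\nabla\zeta_b$.

**$(\nabla\zeta)$** One of the following holds.

- (a) $D^{-1}\nabla\zeta_b=V\varepsilon_b$ for a fixed matrix with $\|V\|\le\Lambda$. The entries $\varepsilon_{bi}$ are independent and centered, their laws do not depend on $b$, and $\log\mathbb Ee^{t\varepsilon_{bi}}\le t^2/(2K)$ for $|t|\le\sqrt N$. In this case put $N_0=N$.
- (b) Each $\nabla\zeta_b$ is a sum of $n/K$ independent copies of a centered vector $X$ with $\|D^{-1}X\|\le\Lambda/\sqrt N$, and $\operatorname{Var}(D^{-1}\nabla\zeta)\le\Lambda^2I$. In this case put $N_0=N/K^2$.

Locality is measured by real matrices $B_1,\dots,B_P$ with $p$ columns, through
$$|u|_B=\max_{j\le P}\|B_ju\|.$$
Typically $B_j\upsilon$ is the input of the $j$-th nonlinearity of the model.

**$(\mathcal H)$** It holds $\|B_jD^{-1}\|_{\rm Fr}\le\Lambda/\sqrt N$ for all $j$, and $\|DF^{-1}D\|\le\Lambda$. The function $f$ extends holomorphically to $\{\upsilon\in\mathbb C^p:|\upsilon-\upsilon^*|_B<1\}$, and $\|D^{-1}\nabla^2f(\upsilon)D^{-1}\|\le\Lambda$ on this set.

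**$(\mathcal T)$** For $f_D(u)=f(\upsilon^*+D^{-1}u)$, every $k\ge2$ and every unit vector $u$,
$$\|\nabla^{k+1}f_D(0)[u,\cdot,\dots,\cdot]\|_{\rm Fr}\le k!\,\Lambda^kN^{-(k-1)/2}.$$

**$(\Upsilon^\circ)$** A set $\Upsilon^\circ\subseteq\mathbb C^p$ is given such that $f$ extends holomorphically to a neighborhood of $\Upsilon^\circ$ and $\nabla f$ is one-to-one on $\Upsilon^\circ$. It contains $\{|\upsilon-\upsilon^*|_B\le\delta/2\}$, where $\delta=1/(10\Lambda^2)$.

The last condition only selects a root. The next lemma shows that $(\mathcal T)$ is close to automatic.

**Lemma 2.1.**

(i) *Condition $(\mathcal H)$ implies $(\mathcal T)$ with $N/\log(eP)$ in place of $N$ and $C\Lambda$ in place of $\Lambda$.*

(ii) *Let $f$ be a quadratic function plus $\sum_j\kappa_jg_j(B_j(\upsilon-\upsilon^*))$, where $\kappa_j>0$ and each $B_j$ has at most two rows. Let $g_j$ be holomorphic with $\|\nabla^2g_j\|\le\Lambda$ on the unit ball. Suppose that*
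$$\sum_j\kappa_jB_j^\top B_j\le\Lambda D^2,\qquad\|B_jD^{-1}\|_{\rm Fr}\le\frac{\Lambda}{\sqrt N},\qquad\|D^{-1}FD^{-1}\|\vee\|DF^{-1}D\|\le\Lambda .$$
*Then $(\mathcal H)$ and $(\mathcal T)$ hold with the same $N$ and with $C\Lambda^2$ in place of $\Lambda$.*

### 2.2 Weights and the estimator

Define $\omega_1,\dots,\omega_K\in\mathbb C$ by
$$e_K(t):=\sum_{k=0}^K\frac{t^k}{k!}=\prod_{b=1}^K\Bigl(1+\frac{\omega_bt}{K}\Bigr).$$

**Lemma 2.2.** *It holds $\sum_b\omega_b=K$, $\ \sum_b\omega_b^k=0$ for $2\le k\le K$, and $|\omega_b|\le4$.*

*Proof.* The identities follow by comparing coefficients in $\log e_K(t)=t+O(t^{K+1})$. For $|t|\le K/4$,
$$|1-e^{-t}e_K(t)|=\Bigl|\int_0^t\frac{s^Ke^{-s}}{K!}\,ds\Bigr|\le\frac{e^{|t|}|t|^{K+1}}{(K+1)!}\le\Bigl(\frac{e^{5/4}}4\Bigr)^{K+1}<1 .$$
Hence the zeros $-K/\omega_b$ lie outside this disc. ∎

Let $\mathcal G$ be a transitive group of at most $K^2$ permutations of the blocks, for instance the $K$ cyclic shifts. For $\pi\in\mathcal G$ put
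$$L^\pi=\sum_b\omega_{\pi(b)}L_b,\qquad\nabla\zeta^\pi=\sum_b\omega_{\pi(b)}\nabla\zeta_b .$$
Then $\nabla L^\pi=\nabla f+\nabla\zeta^\pi$. Let $\upsilon^\pi$ be the root of $\nabla L^\pi$ in $\Upsilon^\circ$, which is unique if it exists. The *complex jackknife* is
$$\check\upsilon=\operatorname{Re}\frac1{|\mathcal G|}\sum_{\pi\in\mathcal G}\upsilon^\pi .$$
If a root is missing, set $\check\upsilon=0$.

### 2.3 Concentration and Fisher expansion

Write $\ell=\log(pPN)$. The restriction on the dimension is
$$\log_2(pN^2)\le K\le N,\qquad C_0(\ell+x)\le N_0, \tag{2.1}$$
where $x\ge1$ is the deviation level and $C_0$ is a sufficiently large constant depending only on $\Lambda$.

**Theorem 2.3.** *Assume the conditions of Section 2.1 and (2.1). On an event $\Omega(x)$ of probability at least $1-e^{-x}$, all roots $\upsilon^\pi$ exist and*
$$|\check\upsilon-\upsilon^*|_B\le C\sqrt{(\ell+x)/N}.$$

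**Theorem 2.4.** *Under the same conditions, fix a matrix $Q$ and put*
$$\mathcal R_Q=QD\bigl(\check\upsilon-\upsilon^*-F^{-1}\nabla\zeta\bigr).$$
*With probability at least $1-2e^{-x}$,*
$$\|\mathcal R_Q\|\le C\,\|Q\|_{\rm Fr}\,\frac{x}{\sqrt N}.$$
*Moreover, $\mathbb E\{\|\mathcal R_Q\|^2\mathbf 1_{\Omega(x)}\}\le C\|Q\|_{\rm Fr}^2/N$.*

If $\operatorname{Var}(\nabla\zeta)=F=D^2$, the leading term $QDF^{-1}\nabla\zeta$ has mean square $\|Q\|_{\rm Fr}^2$, which is the Cramér–Rao bound. The relative error is therefore $O(N^{-1/2})$ for every $Q$, from a single contrast to the full parameter.

*Remark (warm start and computation).* If a point $\upsilon_0$ with $|\upsilon_0-\upsilon^*|_B\le\delta/4$ is known, one can take $\Upsilon^\circ=\{|\upsilon-\upsilon_0|_B\le3\delta/4\}$. By (A.4) below, the map $\upsilon\mapsto\upsilon-\nabla^2L(\upsilon_0)^{-1}\nabla L^\pi(\upsilon)$ is $\frac12$-Lipschitz on this convex set in the norm $\|D\cdot\|$. This proves injectivity. Iterating the map, with projection onto $\Upsilon^\circ$ in that norm, halves the distance to $\upsilon^\pi$ at each step.

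### 2.4 Profile likelihood and Wilks expansion

Let the hypothesis be an affine subspace $\mathcal A\ni\upsilon^*$ of codimension $q$. Choose a basis $O$ of its direction space with $O^\top D^2O=I$.

**$(\mathcal A)$** It holds $\|(O^\top FO)^{-1}\|\le\Lambda$, and $O^\top\nabla f$ is one-to-one on the part of $\Upsilon^\circ$ lying in the complexification of $\mathcal A$.

Let $\upsilon_0^\pi$ be the root of $O^\top\nabla L^\pi$ in that set. Define the corrected likelihood ratio and its leading term by
$$\check\Delta=\operatorname{Re}\frac2{|\mathcal G|}\sum_{\pi}\{L^\pi(\upsilon^\pi)-L^\pi(\upsilon_0^\pi)\},\qquad\mathcal U=\frac K{K-1}\sum_{b\ne b'}\langle\nabla\zeta_b,M\nabla\zeta_{b'}\rangle,$$
where $M=F^{-1}-O(O^\top FO)^{-1}O^\top$.

**Theorem 2.5.** *Assume the conditions of Theorem 2.3 and $(\mathcal A)$. Let $\mathcal G$ be doubly transitive, for instance the affine group modulo a prime $K$. With probability at least $1-3e^{-x}$, all roots exist and*
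$$|\check\Delta-\mathcal U|\le C\sqrt{q\,x^3/N}.$$

The statistic $\mathcal U$ has mean zero. If $\operatorname{Var}(\nabla\zeta)=F$, its variance is $2qK/(K-1)$, so the relative error is again $O(N^{-1/2})$ for every $q$. If the block scores are also Gaussian, the analysis of variance gives the exact law
$$\mathcal U\sim\chi^2_q-\frac{\chi^2_{q(K-1)}}{K-1}, \tag{2.2}$$
with independent terms. Thus $\check\Delta+q$ is approximately $\chi_q^2$ for large $K$.

### 2.5 Effective sample size and critical dimension

When $\operatorname{Var}(\nabla\zeta)=F=D^2$, the number $\|B_jD^{-1}\|_{\rm Fr}^2$ is the asymptotic mean squared error for estimating $B_j\upsilon^*$. So $N$ measures the information about the input of one nonlinearity.

Condition $(\mathcal H)$ bounds the standardized third derivative near $\upsilon^*$ by $C/\sqrt N$. This order is attained, for example, in the Bradley–Terry model on a tree with log-odds bounded away from zero. In such models $N$ is also the effective sample size of the usual theory, and (2.1) replaces its polynomial thresholds by a logarithmic one.

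The gain is smaller if all parameters enter one nonlinearity. If $f$ is only known to be holomorphic on a ball $\|D(\upsilon-\upsilon^*)\|<\varrho$, take $P=1$, $B_1=D/\varrho$ and $N=\varrho^2/p$. In case (a), the conditions $p^2\ll\varrho^2$ and $p^3\ll\varrho^2$ are then replaced by $p\log\varrho\ll\varrho^2$.

### 2.6 Generalized linear models

Let $s(t)=1/(1+e^{-t})$ and let $\psi_1,\dots,\psi_P$ span $\mathbb R^p$. At each $\psi_j$ we observe $R$ independent binary outcomes with success probability $s(\langle\psi_j,\upsilon^*\rangle)$. Use the $R$ rounds as blocks, the cyclic group, and
$$\Upsilon^\circ=\{\upsilon:|\operatorname{Im}\langle\psi_j,\upsilon\rangle|\le1\text{ for all }j\}.$$
This choice needs no starting point.

**Corollary 2.6.** *Let $\max_j|\langle\psi_j,\upsilon^*\rangle|\le a$. There is $C=C(a)$ such that for $R\ge C\log(2P)$ and every $u\neq0$,*
$$\sup_t\Bigl|\mathbb P\Bigl(\frac{\langle u,\check\upsilon-\upsilon^*\rangle}{\sqrt{u^\top F^{-1}u}}\le t\Bigr)-\Phi(t)\Bigr|\le\frac{C\log R}{\sqrt R}.$$
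*Replacing $F$ by the information matrix at $\check\upsilon$ adds at most $C\sqrt{\log(2P)/R}$.*

*Proof.* Here $F=R\sum_js'(\langle\psi_j,\upsilon^*\rangle)\psi_j\psi_j^\top$, so $\psi_j^\top F^{-1}\psi_j\le C/R$. Lemma 2.1(ii) applies with $D=F^{1/2}$, $B_j=\psi_j^\top$ and $\kappa_j=N=R$. Hoeffding's lemma gives $(\nabla\zeta)$(a).

The function $s'(z)=1/(2+2\cosh z)$ has positive real part for $|\operatorname{Im}z|\le1$. Hence the average of $-\nabla^2f$ over any segment in $\Upsilon^\circ$ has positive definite real part and is nonsingular. This gives $(\Upsilon^\circ)$.

Apply Theorem 2.4 with $x=\log R$. The standardized leading term has variance one and independent summands bounded by $C/\sqrt R$, so the Berry–Esseen theorem gives the first claim. By Theorem 2.3, the estimated information lies between $(1\pm C\sqrt{\ell/R})F$ with probability at least $1-1/R$. This gives the second claim. ∎

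Taking $\psi_j$ to be the edge vectors of a graph, with one vertex pinned, gives the Bradley–Terry model. The corollary then holds on every connected graph, with no condition on degrees or spectral gap. The asymptotic variance of a difference of strengths is the corresponding effective resistance. For earlier error bounds on general graphs, see Hendrickx, Olshevsky and Saligrama (2020) and Chen (2023).

Case (b) covers log-linear models. Let $n$ i.i.d. observations $X_t$ take the value $j\le P$ with probability $\pi_j=e^{\langle\psi_j,\upsilon^*\rangle}$, and put
$$L(\upsilon)=\sum_t\langle\psi_{X_t},\upsilon\rangle-n\sum_je^{\langle\psi_j,\upsilon\rangle}.$$
The same verification applies with $\kappa_j=n\pi_j$ and $1/N=\max_j\psi_j^\top F^{-1}\psi_j$. With $K\asymp\ell$ equal blocks and $x\le\ell$, condition (2.1) becomes $N\ge C\ell^3$.

## 3 Nonlinear regression and deep networks

### 3.1 Calming and main conditions

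Let the regression function $m(\theta)$, $\theta\in\mathbb R^d$, be computed by a network with $P$ scalar gates:
$$z=W_\theta\theta+W_hh+z_0,\qquad h_j=\phi_j(z_j),\qquad m(\theta)=A_\theta\theta+A_hh .$$
The matrix $W_h$ is strictly lower triangular, which covers every feedforward architecture. Write $W=(W_\theta,W_h)$, $A=(A_\theta,A_h)$ and $y=(\theta,h)$.

We observe $K$ i.i.d. vectors
$$Y_b=m(\theta^*)+\sqrt{K/N}\,e_b,$$
where $e_b$ has independent entries with $\log\mathbb Ee^{te_{bi}}\le t^2/2$. Their mean $\bar Y$ has noise level $N^{-1/2}$. A single observation $Y\sim\mathcal N(m(\theta^*),I/N)$ can be put in this form by setting $Y_b=Y+\sqrt{K/N}(g_b-\bar g)$ with independent standard Gaussian vectors $g_b$.

Fix intervals $I_j\subseteq\mathbb R$ containing $[z_j(\theta^*)-1/\Lambda,\,z_j(\theta^*)+1/\Lambda]$. The choice $I_j=\mathbb R$ means that no warm start is used.

**$(\phi)$** Each $\phi_j$ is real on $I_j$ and holomorphic within distance one of $I_j$, where $|\phi_j'|\vee|\phi_j''|\le\Lambda$.

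**$(\nabla m)$** It holds $\|W\|\vee\|A\|\le\Lambda$. For every diagonal matrix $\Gamma$ with $\Gamma_{jj}\in\phi_j'(I_j)$, it holds $\|(I-\Gamma W_h)^{-1}\|\le\Lambda$, and the matrix
$$J_\Gamma=A_\theta+A_h(I-\Gamma W_h)^{-1}\Gamma W_\theta$$
satisfies $\|J_\Gamma u\|\ge\|u\|/\Lambda$ for all $u$.

At the true slopes, $J_\Gamma$ is the Jacobian $J$ of $m$ at $\theta^*$.

A wide network need not be holomorphic on a sup-norm neighborhood of fixed size in $\theta$, because a layer can add up many small imaginary parts. Calming removes this obstacle: once $h$ is a parameter, every gate input is an affine function of the parameters. We impose the network equations by multipliers, as in LeCun (1988), since a finite penalty would change the efficient score. For $\upsilon=(\theta,h,\lambda)$, of dimension $p=d+2P$, put
$$L_b(\upsilon)=\frac NK\Bigl\{\langle Y_b,Ay\rangle-\tfrac12\langle Ay,Ay\rangle+\langle\lambda,\phi(Wy+z_0)-h\rangle\Bigr\}.$$
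A root of $\nabla L^\pi$ solves the least squares normal equations for the complex response $K^{-1}\sum_b\omega_{\pi(b)}Y_b$. For a small constant $c_0=c_0(\Lambda)$, take
$$\Upsilon^\circ=\{\upsilon:\operatorname{Re}z_j\in I_j,\ |\operatorname{Im}z_j|\le c_0,\ |\lambda_j|\le c_0\text{ for all }j\}.$$

### 3.2 Expansions and accuracy guarantees

**Theorem 3.1.** *Assume $(\phi)$, $(\nabla m)$ and (2.1) with $N_0=N$. Let $\check\theta$ be the $\theta$-component of $\check\upsilon$. For every fixed $Q$, with probability at least $1-2e^{-x}$,*
$$\sqrt N\,\bigl\|Q\{\check\theta-\theta^*-(J^\top J)^{-1}J^\top(\bar Y-m(\theta^*))\}\bigr\|\le C\|Q\|_{\rm Fr}\frac{x}{\sqrt N}.$$
*For doubly transitive $\mathcal G$, the bound of Theorem 2.5 holds for every true hypothesis consisting of $q$ independent affine constraints on $\theta$. For standard Gaussian $e_b$, its leading term has the law (2.2).*

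*Proof.* Take $D=\sqrt N\,I$. The target is $(\theta^*,h(\theta^*),0)$. Conditions $(\zeta)$ and $(\nabla\zeta)$(a) hold with $\varepsilon_b=e_b/\sqrt K$. For $\Gamma$ as in $(\nabla m)$, define
$$G_\Gamma=(\Gamma W_\theta,\ \Gamma W_h-I),\qquad H_\Gamma=\begin{pmatrix}A^\top A&-G_\Gamma^\top\\-G_\Gamma&0\end{pmatrix}.$$
At the true slopes, $H_\Gamma=F/N$.

We claim that $\|H_\Gamma^{-1}\|\le C$. The matrix $G_\Gamma$ has a right inverse $S$ of norm at most $\Lambda$. For $y=(\theta,h)\in\ker G_\Gamma$, it holds $\|Ay\|=\|J_\Gamma\theta\|\ge c\|y\|$. Suppose $H_\Gamma(y,\lambda)=(a,a')$ for real vectors. Then $y=y_0-Sa'$ with $y_0\in\ker G_\Gamma$. Pairing the first block equation with $y_0$ gives $\|y_0\|\le C(\|a\|+\|a'\|)$. Applying $S^\top$ to that equation bounds $\lambda$, which proves the claim. The same argument works with $\theta$ restricted to a subspace.

Taking $a'=0$ in this computation identifies the $\theta$-component of $F^{-1}\nabla\zeta$ with the stated linear term. It also gives
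$$\mathcal U=\frac1{K-1}\sum_{b\ne b'}\langle e_b,\Pi e_{b'}\rangle,$$
where $\Pi$ is the difference of the projectors onto the full and restricted tangent spaces. This is a projector of rank $q$.

Lemma 2.1(ii) applies, with a larger constant, to $B_j\upsilon=((Wy)_j,\lambda_j)$, $\kappa_j=N$ and $g_j(t,\lambda)=\lambda\phi_j(z_j(\theta^*)+t)$.

Finally, the average of $-\nabla^2f/N$ over a segment in $\Upsilon^\circ$ lies within $Cc_0$ of $H_\Gamma$, where $\Gamma_{jj}$ is the average of $\phi_j'(\operatorname{Re}z_j)$ over that segment. For small $c_0$ it is nonsingular, also under the restriction. After enlarging $\Lambda$, this gives $(\Upsilon^\circ)$ and $(\mathcal A)$. Apply Theorems 2.4 and 2.5. ∎

*Example (inverting a deep network).* Let $\theta$ be the input of a known network of fixed depth. Let the layer matrices be injective, with singular values bounded above and below. Let the activation be $\alpha t+(1-\alpha)\log(1+e^t)$ for fixed $\alpha\in(0,1)$. The conditions hold with $I_j=\mathbb R$ and with $\Lambda$ independent of all widths. The matrices need not be random, sparse or incoherent.

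*Example (unknown weights).* Consider a tanh network with fixed depth and hidden widths, evaluated at inputs with $\sum_{i\le n}X_iX_i^\top\le CnI$. The input dimension may be proportional to $n$. Let the weights after the first layer be bounded, and let $\theta$ be $\sqrt n$ times the vector of all weights. Writing each product as $wh=\{(w+h)^2-(w-h)^2\}/4$ gives the form of Section 3.1 with bounded $\|W\|$ and $\|A\|$.

Suppose the Gram matrix of the gradients in the original weights is at least $cnI$. Then $(\nabla m)$ holds at the true slopes, and hence on intervals $I_j$ of small constant length. Such intervals are supplied by a starting point whose gate inputs are all within a small constant of the truth. Theorem 3.1 then covers every linear functional of the weights when the noise variance $1/N$ is at most $c/\log n$.

### 3.3 Critical dimension: lower bounds

Consider the model
$$Y_0=\theta_0+g(\theta_1,\dots,\theta_P)+\frac{e_0}{\sqrt N},\qquad Y_j=\theta_j+\frac{e_j}{\sqrt N}\quad(1\le j\le P), \tag{3.1}$$
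with independent standard Gaussian errors. For
$$g=P^{-1/2}\sum_j\phi(\theta_j),\qquad\phi(t)=\tanh(t/2), \tag{3.2}$$
it satisfies $(\phi)$ and $(\nabla m)$ with $I_j=\mathbb R$ and an absolute $\Lambda$. The Cramér–Rao bound for $\theta_0$ is at most $2/N$.

**Theorem 3.2.** *There are absolute constants $c,C>0$ with the following properties.*

(i) *Under (3.2), with $\theta_1=\dots=\theta_P=1$ and $N\ge C$, the MLE of $\theta_0$ has variance at most $2/N$ and absolute bias at least $c\sqrt P/N$.*

(ii) *Under (3.2), let $P\ge C$ and $N+1\le(\log P)/(64\pi^2)$. Every estimator satisfies*
$$\sup_\theta\mathbb P_\theta\bigl(|\hat\theta_0-\theta_0|\ge cP^{1/4}\bigr)\ge1/3 .$$

(iii) *Let $P\ge(256N)^2$. There is a function $g$ with $\sup\|\nabla^kg\|_{\rm Fr}\le C_k$ for all $k$, where $C_k$ depends only on $k$, such that every estimator in (3.1) satisfies*
$$\sup_\theta\mathbb P_\theta\bigl(|\hat\theta_0-\theta_0|\ge1\bigr)\ge1/3 .$$

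By (i), the MLE loses its centered normal limit at $P\asymp N$ and its consistency at $P\asymp N^2$. By (ii), the order $N\asymp\log P$ in Theorem 3.1 is optimal. By (iii), Frobenius bounds on all real derivatives do not take any method past $P\asymp N^2$.

## Appendix A. Tools and proofs

In Sections A.1–A.4 we change variables so that $D=I$ and $\upsilon^*=0$. Then $|u|_B\le\Lambda\|u\|/\sqrt N$. Write $\xi^\pi=\nabla\zeta^\pi$ and
$$k_0=\lceil\log_2(pN^2)\rceil\le K .$$
Put $\nu_k=1$ in case (a) of $(\nabla\zeta)$, and $\nu_k=k$ in case (b).

### A.1 Polynomials of the weighted score

Let $X_1,\dots,X_K$ be i.i.d. centered vectors with an exponential moment. Write their cumulant generating function near zero as $\sum_{k\ge2}\kappa_k(z)$, with $\kappa_k$ homogeneous of degree $k$. For $\eta=\sum_b\omega_{\pi(b)}X_b$, Lemma 2.2 gives
$$\log\mathbb Ee^{\langle z,\eta\rangle}=\sum_{k\ge2}\kappa_k(z)\sum_b\omega_b^k=O(\|z\|^{K+1}).$$
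Therefore
$$\mathbb E\eta^{\otimes a}=0,\qquad1\le a\le K. \tag{A.1}$$

**Lemma A.1.** *Let $k\le K$ and let $r\ge2$ be even. Assume $kr\le N$ in case (a), and $16\Lambda^2K^2r\le N$ in case (b). For every linear map $T$ from $(\mathbb C^p)^{\otimes k}$ to a Hilbert space,*
$$\|T(\xi^\pi)^{\otimes k}\|_{L^r}\le(C\nu_kkr)^{k/2}\|T\|_{\rm Fr}.$$

*Proof. Case (a).* Here $\xi^\pi=V\eta$, where the coordinates $\eta_i$ are independent and satisfy (A.1). Absorbing $V$ into $T$ costs a factor $\Lambda^k$.

If $Z$ is the real or imaginary part of $\eta_i$, then $\log\mathbb Ee^{tZ}\le8t^2$ for $|t|\le\sqrt N/4$. The inequality $|Z|^l\le(l/(et))^l(e^{tZ}+e^{-tZ})$ with $t=\sqrt l/4$ gives
$$\|\eta_i\|_{L^l}\le10\sqrt l,\qquad1\le l\le N .$$

First consider one variable and a polynomial $c_0+Z$, where $Z=\sum_{a=1}^k\eta_i^ac_a$ has Hilbert space coefficients. By (A.1), $\mathbb EZ=0$. Symmetrization with an independent sign $\epsilon$ gives
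$$\mathbb E\|c_0+Z\|^r\le\mathbb E\|c_0+2\epsilon Z\|^r\le\mathbb E(\|c_0\|+2\epsilon\|Z\|)^r=\sum_{j=0}^{r/2}\binom r{2j}\|c_0\|^{r-2j}4^j\,\mathbb E\|Z\|^{2j}.$$
The second inequality holds because $(u+v)^{r/2}+(u-v)^{r/2}$ increases in $v\in[0,u]$. For $1\le j\le r/2$,
$$\binom r{2j}\le\binom{r/2}j\Bigl(\frac{er}j\Bigr)^j,\qquad\|Z\|_{L^{2j}}^2\le\sum_{a=1}^k2^a(200ja)^a\|c_a\|^2 .$$
Since $(r/j)j^a\le r^a$ and $a^a\le e^aa!$, the binomial theorem yields
$$\|c_0+Z\|_{L^r}^2\le\sum_{a=0}^ka!\,(Cr)^a\|c_a\|^2 .$$

Apply this conditionally to one coordinate at a time, using the triangle inequality in $L^{r/2}$. For $T\eta^{\otimes k}=\sum_{|\alpha|=k}c_\alpha\eta^\alpha$, we obtain
$$\|T\eta^{\otimes k}\|_{L^r}^2\le(Cr)^k\sum_\alpha\alpha!\,\|c_\alpha\|^2\le(Cr)^kk!\,\|T\|_{\rm Fr}^2 .$$
The last step is the Cauchy–Schwarz inequality, because $c_\alpha$ is a sum of $k!/\alpha!$ columns of $T$.

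*Case (b).* Group the $t$-th observations of all blocks. Then $\xi^\pi=S_{n/K}$, where $S_t=\eta_1+\dots+\eta_t$ has i.i.d. increments satisfying (A.1). They also satisfy
$$\|\eta_t\|\le4K\Lambda/\sqrt N\le r^{-1/2},\qquad\|\mathbb E\eta_t\eta_t^*\|\le16\Lambda^2K/n .$$
Let $M_k$ be the supremum of $\bigl\|\max_t\|TS_t^{\otimes k}\|\bigr\|_{L^r}$ over all $T$ with $\|T\|_{\rm Fr}\le1$. Thus $M_0=1$. We may take $T$ symmetric, and then
$$TS_t^{\otimes k}-TS_{t-1}^{\otimes k}=\sum_{a=1}^k\binom kaT_{t,a}\eta_t^{\otimes a},\qquad T_{t,a}=T[S_{t-1}^{\otimes(k-a)},\cdot\,].$$
For each $a$, the terms $T_{t,a}\eta_t^{\otimes a}$ are martingale differences. Their norms are at most $r^{-1/2}\|T_{t,a}\|_{\rm Fr}$. Their conditional second moments are at most $16\Lambda^2(K/n)\|T_{t,a}\|_{\rm Fr}^2$. Also $\bigl\|\max_t\|T_{t,a}\|_{\rm Fr}\bigr\|_{L^r}\le M_{k-a}$.

For Hilbert space martingale differences $d_t$ and $r\ge2$, Theorem 4.1 of Pinelis (1994) gives
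$$\Bigl\|\max_t\Bigl\|\sum_{s\le t}d_s\Bigr\|\Bigr\|_{L^r}\le Cr\bigl\|\max_t\|d_t\|\bigr\|_{L^r}+C\sqrt r\,\Bigl\|\Bigl(\sum_t\mathbb E_{t-1}\|d_t\|^2\Bigr)^{1/2}\Bigr\|_{L^r}.$$
Hence $M_k\le C\sqrt r\sum_{a\ge1}\binom kaM_{k-a}$. Induction gives $M_k\le k!\,(2C\sqrt r)^k$, which proves the claim. ∎

**Lemma A.2.** *Let $T_k$, $k\le k_0$, be fixed maps with $\|T_k\|_{\rm Fr}\le A(C_1/\sqrt N)^k$, where $C_1$ depends only on $\Lambda$. Let $Z_k$ be $T_k(\xi^\pi)^{\otimes k}$ for a fixed $\pi$, or its average over $\mathcal G$. Put*
$$\rho_k(x)=C_2\sqrt{\nu_k(x+k)/N}$$
*with a sufficiently large $C_2$. If $x\ge1$ and $C(x+k_0)\le N_0$, then with probability at least $1-e^{-x}$,*
$$\|Z_k\|\le A\rho_k(x)^k\quad\text{for all }k\le k_0 .$$
*Also $\|Z_k\|_{L^2}\le A\rho_k(1)^k$.*

*Proof.* The bound of Lemma A.1 passes to averages by the triangle inequality. Taking $r=2$ gives the last claim. For the first, take the least even $r$ with $kr\ge x+k$, so that $kr\le x+3k$. By Markov's inequality, $\|Z_k\|>e^k\|Z_k\|_{L^r}$ has probability at most $e^{-x-k}$. Sum over $k$. ∎

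For $k\le K$, it holds $\nu_k/N\le1/N_0$. By increasing $C_0$ in (2.1), we can therefore assume that every $\rho_k$ used below is at most $\delta/(16\Lambda)$. Since also $\rho_k(x)\le Ck\sqrt{x/N}$,
$$\sum_{k=m}^{k_0}\rho_k(x)^k\le C(x/N)^{m/2},\qquad m=1,2,3. \tag{A.2}$$

### A.2 Power series after a linear perturbation

Call a holomorphic germ *admissible* if it can be written as $\sum_{k\ge1}G_k\xi^{\otimes k}$ with
$$\|G_k\|\le\sqrt N\,(C/\sqrt N)^k .$$
Here $\|G_k\|$ is the operator norm on the whole Hilbert tensor power, and $G_k$ need not be symmetric.

Sums of admissible germs and bounded linear maps are admissible. So are compositions. Indeed, operator norms multiply under tensor products, so for germs with constants $C$ and $C'$,
$$\|(G\circ G')_k\|\le\sum_{l=1}^k\binom{k-1}{l-1}\sqrt N\,C^l\Bigl(\frac{C'}{\sqrt N}\Bigr)^k\le\sqrt N\Bigl(\frac{(1+C)C'}{\sqrt N}\Bigr)^k .$$
By $(\mathcal H)$ and $(\mathcal T)$, the germ $\nabla f$ is admissible.

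Put $\Psi(\upsilon)=\upsilon+F^{-1}\nabla f(\upsilon)$. The equation $\nabla f(\upsilon)+\xi=0$ is equivalent to
$$\upsilon=F^{-1}\xi+\Psi(\upsilon). \tag{A.3}$$
For small $\xi$, let $\upsilon(\xi)=\sum_k\Theta_k\xi^{\otimes k}$ be its solution near zero. Under $(\mathcal A)$, let $\upsilon_0(\xi)$ be the corresponding restricted solution. Let $\Delta(\xi)$ be twice the difference of the values of $f+\langle\xi,\cdot\rangle$ at these two points.

**Lemma A.3.** *The germ $\upsilon(\xi)$ is admissible and $\Theta_1=F^{-1}$. Under $(\mathcal A)$,*
$$\Delta(\xi)=\langle\xi,M\xi\rangle+\sum_{k\ge3}\Delta_k\xi^{\otimes k},\qquad\|\Delta_k\|_{\rm Fr}\le\sqrt q\,N(C/\sqrt N)^k .$$

*Proof.* The series of $\Psi$ starts in degree two, and $\|\Psi_l\|\le\alpha^{l-1}$ with $\alpha=\Lambda^3/\sqrt N$. By (A.3), we can take $\Theta_1=F^{-1}$ and
$$\Theta_k=\sum_{l\ge2}\ \sum_{k_1+\dots+k_l=k}\Psi_l(\Theta_{k_1}\otimes\dots\otimes\Theta_{k_l}).$$
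Set $s=1/(6\alpha\Lambda)$ and $y_m=\sum_{k\le m}\|\Theta_k\|s^k$. Then
$$y_m\le\frac1{6\alpha}+\frac{\alpha y_{m-1}^2}{1-\alpha y_{m-1}} .$$
By induction, $y_m\le1/(3\alpha)$. Thus $\|\Theta_k\|\le s^{-k}/(3\alpha)$, and $\upsilon$ is admissible. The same proof applies to $\upsilon_0$.

The germ $a(\xi)=\xi+\nabla f(\upsilon_0(\xi))$ is admissible. It takes values in the $q$-dimensional space $\ker O^\top$, and $\upsilon(\xi-a(\xi))=\upsilon_0(\xi)$.

Let $f^\star(\xi)=f(\upsilon(\xi))+\langle\xi,\upsilon(\xi)\rangle$, so that $\nabla f^\star=\upsilon$. Since $\langle a,\upsilon_0\rangle=0$, the restricted critical value equals $f^\star(\xi-a(\xi))$. Hence
$$\Delta(\xi)=2\int_0^1\bigl\langle a(\xi),\upsilon(\xi-ta(\xi))\bigr\rangle\,dt .$$
The second factor is admissible uniformly in $t$. Denote its coefficients by $G_k$. The degree-$k$ coefficient of the integrand is $\sum_{l=1}^{k-1}a_l^\top G_{k-l}$. Each $a_l$ can be taken of rank at most $q$, so
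$$\|a_l^\top G_{k-l}\|_{\rm Fr}\le\sqrt q\,\|a_l\|\,\|G_{k-l}\| .$$
This proves the bound. The quadratic term follows from $2f^\star(\xi)-2f(0)=\langle\xi,F^{-1}\xi\rangle+O(\|\xi\|^3)$ and its restricted version. ∎

### A.3 Proofs of Theorems 2.3–2.5

Lemma A.3 guarantees convergence only for $\|\xi\|\le c\sqrt N$, and the actual score can be much longer. We use a partial sum as an approximate root and then correct it.

*Proof of Theorem 2.3.* The Schwarz lemma on complex lines through zero gives
$$\|\nabla^2f(\upsilon)+F\|\le2\Lambda|\upsilon|_B,\qquad|\upsilon|_B<1. \tag{A.4}$$
Hence $\Psi$ is $\frac12$-Lipschitz on the convex set $\{|\upsilon|_B\le\delta\}$.

For every matrix $Q$, it holds $\|Q\Theta_k\|_{\rm Fr}\le\|Q\|_{\rm Fr}\|\Theta_k\|$. Apply Lemma A.2 at level $x'=x+\log((P+1)K^2)$ to each $\pi$ and each $Q\in\{B_1,\dots,B_P,I\}$. This defines an event $\Omega(x)$ of probability at least $1-e^{-x}$. On it, for every $\xi=\xi^\pi$ and $k\le k_0$,
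$$|\Theta_k\xi^{\otimes k}|_B\le\Lambda\rho_k(x')^k,\qquad\|\Theta_k\xi^{\otimes k}\|\le\sqrt{pN}\,\rho_k(x')^k. \tag{A.5}$$

Fix such a $\xi$. For $t\in\mathbb C$ put
$$v(t)=\sum_{k\le k_0}t^k\Theta_k\xi^{\otimes k},\qquad E(t)=tF^{-1}\xi+\Psi(v(t))-v(t).$$
For $|t|\le4$, (A.5) gives $|v(t)|_B\le\delta/3$ and $\|v(t)\|\le\delta\sqrt{pN}/3$. So $E$ is holomorphic on this disc and $\|E(t)\|\le\sqrt{pN}$.

By the recursion for $\Theta_k$, the function $E$ has a zero of order at least $k_0+1$ at the origin. The Schwarz lemma now gives
$$\|E(t)\|\le\sqrt{pN}\,2^{-k_0-1}\le\tfrac12N^{-3/2},\qquad|t|\le2 .$$

The Euclidean ball of radius $N^{-3/2}$ around $v(t)$ lies in $\{|\upsilon|_B\le\delta/2\}$. For $|t|\le2$, the map $\upsilon\mapsto tF^{-1}\xi+\Psi(\upsilon)$ is a contraction of this ball into itself. Its fixed point $w(t)$ is holomorphic in $|t|<2$, as a uniform limit of iterates started at $v(t)$. By uniqueness in $\{|\upsilon|_B\le\delta\}$, it equals $\upsilon(t\xi)$ for small $t$.

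By $(\Upsilon^\circ)$, the root $\upsilon^\pi$ exists and equals $w(1)$. Thus
$$\Bigl\|\upsilon^\pi-\sum_{k\le k_0}\Theta_k(\xi^\pi)^{\otimes k}\Bigr\|\le N^{-3/2}. \tag{A.6}$$
The concentration bound follows from (A.5), (A.6) and (A.2) with $m=1$. ∎

*Proof of Theorem 2.4.* By transitivity and Lemma 2.2, the average of $\xi^\pi$ over $\mathcal G$ is $\nabla\zeta$. Let $Z_k$ be the average of $Q\Theta_k(\xi^\pi)^{\otimes k}$. On $\Omega(x)$, (A.6) gives
$$\|\mathcal R_Q\|\le\sum_{k=2}^{k_0}\|Z_k\|+\|Q\|N^{-3/2}.$$
Both claims follow from Lemma A.2 with $A=\sqrt N\|Q\|_{\rm Fr}$ and from (A.2) with $m=2$. ∎

*Proof of Theorem 2.5.* Apply the construction above to the full and the restricted problems. Both succeed with probability at least $1-2e^{-x}$.

For each $\pi$, twice the difference of the two critical values at the score $t\xi^\pi$ is then holomorphic in $|t|<2$. It is bounded there by $CpN$, by (A.5) and the inequality $|f(\upsilon)-f(0)|\le\Lambda\|\upsilon\|^2/2$. Near zero it equals $\Delta(t\xi^\pi)$. By Cauchy's estimate, its value at $t=1$ differs from
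$$\langle\xi^\pi,M\xi^\pi\rangle+\sum_{k=3}^{k_0}\Delta_k(\xi^\pi)^{\otimes k}$$
by at most $CpN2^{-k_0}\le C/N$.

The average of $\omega_{\pi(b)}^2$ over $\mathcal G$ is zero. By double transitivity, the average of $\omega_{\pi(b)}\omega_{\pi(b')}$ is $K/(K-1)$ for $b\ne b'$. So the quadratic term averages to $\mathcal U$.

For the remaining terms, use Lemma A.3, Lemma A.2 with $A=\sqrt q\,N$, and (A.2) with $m=3$. Their average is at most $C\sqrt{qx^3/N}$ outside a further event of probability $e^{-x}$. ∎

### A.4 Proof of Lemma 2.1

(i) Fix a unit vector $u$ and put $G_k=\nabla^{k+1}f(0)[u,\cdot]/k!$. The homogeneous part of degree $m=k-1$ of $z\mapsto\nabla^2f(z)u$ is $kG_k[z^{\otimes m},\cdot]$. By Cauchy's estimate on a line, its norm is at most $\Lambda|z|_B^m$.

Evaluate it at a standard complex Gaussian vector $Z$. Orthogonality of monomials gives
$$k^2\,m!\,\|G_k\|_{\rm Fr}^2\le\Lambda^2\,\mathbb E|Z|_B^{2m}\le\Lambda^2\Bigl(\frac{C\Lambda^2(m+\log P)}N\Bigr)^m .$$
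The last step uses that each $\|B_jZ\|$ is sub-Gaussian at scale $\|B_j\|_{\rm Fr}$. Since $(m+\log P)^m/m!\le(e\log(eP))^m$, the claim follows.

(ii) The Cauchy–Schwarz inequality gives $\|\nabla^2f(\upsilon)+F\|\le2\Lambda^2$ for $|\upsilon|_B<1$, which proves $(\mathcal H)$. Cauchy's estimates in two variables give $\|\nabla^{k+1}g_j(0)\|_{\rm Fr}\le C^kk!\,\Lambda$. For a unit vector $u$ and a $k$-tensor $X$ with $\|X\|_{\rm Fr}=1$,
$$|\nabla^{k+1}f(0)[u,X]|\le C^kk!\,\Lambda\Bigl(\sum_j\kappa_j\|B_ju\|^2\Bigr)^{1/2}\Bigl(\sum_j\kappa_j\|B_j^{\otimes k}X\|_{\rm Fr}^2\Bigr)^{1/2}.$$
The first sum is at most $\Lambda$. In the second, bound $k-1$ of the factors $B_j$ by $\Lambda/\sqrt N$ and apply $\sum_j\kappa_jB_j^\top B_j\le\Lambda I$ to the remaining factor. This bounds it by $\Lambda(\Lambda^2/N)^{k-1}$ and proves $(\mathcal T)$. ∎

### A.5 Proof of Theorem 3.2

(i) The MLE is $Y_0-P^{-1/2}\sum_j\phi(Y_j)$. Since $|\phi'|\le1/2$, its variance is at most $2/N$. Its bias is $-\sqrt P\{\phi''(1)/(2N)+O(N^{-2})\}$, and $\phi''(1)\ne0$.

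In (ii) and (iii) we set $\theta_0=-g(\theta_1,\dots,\theta_P)$, so that $Y_0$ is pure noise.

(ii) We use two priors, as in Lepski, Nemirovski and Spokoiny (1999). Put $\tau=2\sqrt{(N+1)\log P}$. Let $\theta_1,\dots,\theta_P$ be i.i.d. with density $1\pm\sin(\tau t)$ relative to the standard normal law.

Under the standard normal prior, $\theta_j$ given $Y_j$ is normal with variance $1/(N+1)$. Hence
$$|\mathbb E(\sin\tau\theta_j\mid Y_j)|\le e^{-\tau^2/(2(N+1))}=P^{-2}.$$
The two marginal laws of the data are therefore within $1/P$ in total variation.

Let $Z$ be standard normal. The identity $\tanh(t/2)=2\int_0^\infty\sin(st)/\sinh(\pi s)\,ds$ gives
$$\mu:=\mathbb E\,\phi(Z)\sin(\tau Z)=\int_0^\infty\frac{e^{-(s-\tau)^2/2}-e^{-(s+\tau)^2/2}}{\sinh\pi s}\,ds\ge ce^{-\pi\tau}\ge cP^{-1/4}.$$
Here we restricted the nonnegative integrand to $[\tau,\tau+1]$. Under the two priors, $\theta_0$ has mean $\mp\sqrt P\mu$ and variance at most one. Suppose an estimator had error below $\sqrt P\mu/2$ with probability above $2/3$ for all $\theta$. Its sign would then distinguish the two marginal laws, which is impossible for large $P$.

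(iii) We use a bump construction of the kind found in Koltchinskii and Zhilova (2021). By the Varshamov–Gilbert bound, there is a set $S\subset4P^{-1/4}\{-1,1\}^P$ with $|S|\ge e^{P/8}$ and pairwise distances at least $4P^{1/4}$. Fix a smooth $\chi$ supported in $[-1,1]$ with $\chi(0)=1$. For signs $\sigma_a$, put
$$g(\vartheta)=\sum_{a\in S}\sigma_a\,\chi\bigl(\|\vartheta-a\|^2/\sqrt P\bigr).$$

The summands have disjoint supports. A term of the $k$-th derivative has $j\le k/2$ identity factors and $k-2j$ factors $\vartheta-a$. Its Frobenius norm is at most
$$C_kP^{-(k-j)/2}P^{j/2}P^{(k-2j)/4}=C_kP^{j/2-k/4}\le C_k .$$

Let $\mathbb P_a=\mathcal N(a,I/N)$. Its density relative to $\mathcal N(0,I/N)$ has second moment $e^{16N\sqrt P}\le e^{P/16}$. For independent random signs, the signed measure $|S|^{-1}\sum_a\sigma_a\mathbb P_a$ thus has expected $L^1$ norm at most $e^{-P/32}$. Fix signs attaining this bound. Averaged over $a$, any rule then misses $\sigma_a$ with probability at least $(1-e^{-P/32})/2\ge1/3$. Since $\theta_0=-\sigma_a$ at the point $a$, the claim follows. ∎
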